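# Home Field Advantage: Field Size and the Coverage Depth of Large Files under Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DNA pool holds $m$ files of $k$ strands each, encoded into $mn$ strands by a linear code over $\mathbb F_q$. Reads are uniform and noiseless. We study the expected number of reads needed to retrieve a file when $k\to\infty$ and the rate $R=k/n$ is bounded away from one. Let $c_q=\sum_{l\ge1}1/(q^l-1)$. Averaged over the requested file, the best saving over full retrieval is $\frac{(1-c_q)_+^2}{2(1-R)(2-R)}+o(1)$ reads per stored file. The converse holds for every $m$, and the construction needs $m$ large in terms of $n,k,q$. For the worst requested file as well, a nonvanishing saving per stored file exists exactly when $q\ge3$. Over $\mathbb F_2$, for every fixed $m$, we determine the optimum for any number of requested files to within $o(1)$ reads: one file costs as much as all of them.

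## I. Introduction

A sequencer returns random strands from a DNA pool, and retrieval cost grows with the number of reads. The coverage depth problem [2] asks how far coding can reduce this number. Abraham, Gabrys and Yaakobi [1] posed it for a pool of $m$ files, of which a user wants $a$. They compared local, global and partial MDS schemes and asked for the optimum. For one requested file and $n\to\infty$, their bounds leave the interval from $k(m+1)/2$ to $mk$.

MDS schemes need a field that grows with the file. We treat all linear codes over every finite field, for large files and rates bounded away from one. The answer is governed by
$$c_q=\sum_{l\ge1}\frac1{q^l-1},\qquad \gamma_q(R)=\frac{(1-c_q)_+^2}{2(1-R)(2-R)} .$$
When there are sufficiently many files, the optimal cost of a uniformly chosen file is
$$m\Big(n\ln\frac1{1-R}-\gamma_q(R)+o(1)\Big).$$
Its first term is the cost of retrieving everything, up to $O(1)$ reads. Informally, each separate moment at which files become decodable can save one strand, but it is preceded by $c_q$ linearly dependent strands. Since $c_2=1.606\ldots$ and $c_3=0.682\ldots$, this exchange pays over every field except $\mathbb F_2$.

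Section II gives the model and earlier work. Section III analyzes three schemes, and Section IV proves the lower bounds. Section V combines them into the main theorem. Section VI treats several requested files over $\mathbb F_2$.

## II. Definitions, Problem Statement, Related Work

### A. Definitions

Let $K=mk$, $N=mn$, $R=k/n$ and $k\ge2$. A *code* is a $K\times N$ matrix of rank $K$ over $\mathbb F_q$. Its columns are labelled and may repeat. File $i$ corresponds to a coordinate subspace $U_i$ of dimension $k$, and $U_I=\bigoplus_{i\in I}U_i$. Each read is an independent uniform column. Let $\nu_I$ be the number of reads until their span contains $U_I$.

We fix $R_0<1$ and assume $R\le R_0$ throughout. Unless stated otherwise, asymptotic notation refers to $k\to\infty$ and is uniform in $n$, $m$ and the code. We write $H_j$ for the harmonic numbers, and $Z$ for a standard normal variable with density $\varphi$ and distribution function $\Phi$.

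Give each column $y$ an independent uniform *arrival time* $s_y\in[0,1]$. Let $Y_t$ be the set of columns that arrive by time $t$, and let $V_t$ be its span. Let $\tau_i$ be the first time at which $U_i\subseteq V_t$, and put $S_i=|Y_{\tau_i}|$. With $\ell(t)=\ln\frac1{1-t}$ and $h(s)=N(H_N-H_{N-s})$,
$$\mathbb E\nu_{\{i\}}=\mathbb E\,h(S_i)=N\,\mathbb E\,\ell(\tau_i),\qquad \mathbb E\frac1{\tau_i}=\mathbb E\frac N{S_i-1}.\tag{1}$$
Indeed, $S_i$ depends only on the order of arrival, and given $S_i$, the time $\tau_i$ is a uniform order statistic. The function $h$ is convex, and comparison with an integral gives
$$N\ell(R)-\frac R{1-R}\le h(K)\le N\ell(R).\tag{2}$$

### B. Problem Statement

**Problem 1.** Determine the following minima over all codes:
$$T_q(n,k;m,a)=\min\max_{|I|=a}\mathbb E\nu_I,\qquad \overline T_q(n,k;m)=\min\frac1m\sum_i\mathbb E\nu_{\{i\}}.$$

The first is Problem 2 of [1], with the field made explicit. The second is the average criterion, studied for $k=1$ in [3]. Clearly $\overline T_q(n,k;m)\le T_q(n,k;m,a)\le T_q(n,k;m,m)$.

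### C. Previous Results

Full retrieval costs at least $h(K)$, with equality for MDS codes [2]. Over a fixed field and at constant rate, random codes come within a bounded number of reads of this value [3], [9]. The constant $c_q$ is the limiting overhead of simplex codes [8], which are optimal for full retrieval [9], [10].

Tradeoffs between two files are studied in [4], and requests for several strands in [5]. For $k=1$, binary LT codes need about $0.7869m$ reads [6]. Symmetric ensembles of bounded column weight need at least about $\pi m/4$, over any field [7]. So for single strands, binary codes already save a constant fraction. We know of no earlier bound that captures the effect of the field on the retrieval of one large file among several.

Some ingredients below are borrowed. The concavity of expected rank under Poisson sampling, proved through parallel classes, is due to Dughmi, Roughgarden and Yan [12]. A tangent to this function is used in [13], and Poisson many unit vectors are appended to a code in [7]. Inequality (11) is an analogue, for random recovery times, of the priority encoding inequality of [11].

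## III. Random Access Expectation of Three Coding Schemes

All estimates in this section are uniform in $q$. Let $S^{(d)}$ be the number of independent uniform vectors needed to span $\mathbb F_q^d$.

**Claim 1.**

(a) $\mathbb ES^{(d)}=d+\sum_{l=1}^d1/(q^l-1)$ and $\Pr[S^{(d)}>d+j]\le q^{-j}$.

(b) Let $V$ be a subspace, possibly over an extension field, modulo which $U_i$ has dimension $d$. Add $L$ uniform $\mathbb F_q$-vectors of $U_i$, where $L$ is independent of the vectors. The expected gain in rank is at least $\mathbb E\min(L,d)-3\max_j\Pr[L=j]$.

*Proof.* When $l$ dimensions are missing, a new vector fails to raise the rank with probability $q^{-l}$ in (a), and at most $q^{-l}$ in (b). This gives the mean in (a). The tail estimate is a union bound over hyperplanes.

In (b), let the $j$-th increase occur at vector $j+X_j$. The shortfall from $\min(L,d)$ is $\sum_{j\le d}\mathbf 1[j\le L<j+X_j]$, and $\sum_j\mathbb EX_j\le\sum_l l/(q^l-1)<3$. ∎

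For any code, $\ell(\tau_i)\le\max_y\ell(s_y)$, whose second moment is $O(\ln^2N)$. Events of probability $e^{-\Omega(m)}$ can therefore be ignored when $m\to\infty$ with the other parameters fixed.

### A. The Global Scheme

**Theorem 1.** $T_q(n,k;m,m)\le h(K)+\dfrac{c_q}{1-R}+o(1)$.

*Proof.* Choose the matrix uniformly, and charge a rank-deficient matrix the largest possible cost $h(N)$. The mean cost is
$$h(K)+\sum_{0\le j<N-K}\frac{N}{N-K-j}\Pr[S^{(K)}>K+j].$$
Now use $\frac{N-K}{N-K-j}\le1+\frac{j(j+1)}{N-K}$ and Claim 1(a). Some matrix of full rank does at least as well as the mean. ∎

### B. The Partial Scheme

This scheme imitates the partial MDS scheme of [1] over $\mathbb F_q$. Let $v(z)=\operatorname{Var}\min(Z,z)$.

**Theorem 2.** For every fixed $z\in\mathbb R$,
$$\limsup_{m\to\infty}\frac{T_q(n,k;m,1)}m\le n\ell(R)-\frac{(1-c_q)\Phi(z)-(1-R/2)v(z)}{1-R}+o(1).$$

*Proof.* Put $\varsigma=\sqrt{k(1-R)}$, $z_+=\mathbb E(Z-z)_+$, $n_1=\lceil\varsigma z_+/R\rceil$ and $n_0=n-n_1$. Define $p$ by
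$$\mathbb E\min(k,\mathrm{Bin}(n_0,p))+n_1p=k+k^{-1/4}.\tag{3}$$
The left side increases with $p$, and the central limit theorem gives $n_0p=k+(z+o(1))\varsigma$.

Draw a uniform $k\times n_0$ *local matrix*. Let $\theta$ be the time at which its columns span $\mathbb F_q^k$, or $\infty$ if they never do. Let $\theta_0\le\theta$ be the time of its $k$-th arrival. By Claim 1(b) and Markov's inequality, all but an $o(1)$ fraction of local matrices have expected rank at time $p$ within $k^{-1/4}/2$ of the first term of (3).

We use the identity
$$\int_0^p\Pr[\mathrm{Bin}(n_0,t)=j]\,dt=\frac{\Pr[\mathrm{Bin}(n_0+1,p)>j]}{n_0+1}.\tag{4}$$
Averaged over local matrices, the nonnegative quantity $n\mathbb E[\ell(\theta\wedge p)-\ell(\theta_0\wedge p)]$ equals
$$\sum_{j\ge k}\Pr[S^{(k)}>j]\int_0^p\frac{n\Pr[\mathrm{Bin}(n_0,t)=j]}{1-t}\,dt\le\frac{c_q\Phi(z)}{1-R}+o(1).\tag{5}$$
Hence some local matrix satisfies both the rank condition and the bound in (5).

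Use this matrix for every file, and append $mn_1$ uniform columns of $\mathbb F_q^K$. By (3), Hoeffding's inequality and Claim 1(a), the whole space is spanned at time $p$ with probability $1-e^{-\Omega(m)}$. Fix appended columns with this property. As $m\to\infty$, every file then costs at most $n\mathbb E\ell(\theta\wedge p)$ reads per stored file. Appendix A shows that
$$n\mathbb E\ell(\theta_0\wedge p)\le n\ell(R)-\frac{\Phi(z)-(1-R/2)v(z)}{1-R}+o(1).\tag{6}$$
Adding (5) and (6) finishes the proof. ∎

### C. The Keyed Scheme

Here a small fraction of the files serve as keys that mask the columns of the others. A column that is redundant for its own file gives an equation in a key. The keys are recovered on a schedule, and each unmasks more columns for the files still waiting.

**Theorem 3.** For $q\ge3$,
$$\limsup_{m\to\infty}\frac{\overline T_q(n,k;m)}m\le n\ell(R)-\gamma_q(R)+o(1).$$

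*Proof.* **Parameters.** Let $\beta=(1-c_q)/(2-R)$ and $\alpha=1-\beta$. Both are bounded away from zero. Let $n'=\lceil n(1+k^{-2/5})\rceil$, and define $x=\Theta(k^{-2/5})$ by $n'=n(1+\alpha x)$.

A local matrix is now a uniform $k\times n'$ matrix of rank $k$. Keep each of its columns with probability $p$, and let $\eta(p)$ be the expected number of kept columns minus their expected rank. For large $k$, define $p_*<1$ by $\eta(p_*)=kx$. Put $\Pi(t)=\min(t/p_*,1)^{\alpha/\beta}$.

The inverse $G$ of $t\mapsto t\Pi(t)$ is $G(p)=p_*^\alpha p^\beta$ for $p\le p_*$, and $G(p)=p$ otherwise. For a partition $0=t_0<\dots<t_J=p_*$, let
$$\kappa_j=\eta(t_j\Pi(t_j))-\eta(t_j\Pi(t_{j-1})).$$
On $[0,p_*]$ we have $t\,d\Pi=\alpha\,d(t\Pi)$. So, as the mesh tends to zero,
$$\sum_j\kappa_j\to\alpha kx,\qquad \sum_j\kappa_j\ell(t_j)\to\alpha\int_0^{p_*}\ell(G(p))\,d\eta(p).$$
Fix a small $\varepsilon>0$ and a partition for which $\sum_j\kappa_j$ is within a factor $1\pm\varepsilon$ of its limit.

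**The code.** Take $m'=\lfloor(1-\varepsilon)m/(1+\alpha x)\rfloor$ *ordinary* files, and disjoint *key* groups $I_j$ of $\lfloor(1-\varepsilon)m'\kappa_j/k\rfloor$ further files. Each ordinary file gets an independent local matrix. Each of its columns independently gets label $j$ with probability $\Pi(t_j)-\Pi(t_{j-1})$, and an independent uniform vector of $U_{I_j}$ is added to it.

At most $\varepsilon m(1+2x)+O(J)$ files remain, and at least $\varepsilon mn$ columns are unused. Since $R(1+2x)<1$ for large $k$, the remaining files can be stored uncoded. Their share of the average cost vanishes with $\varepsilon$. Any columns still unused are arbitrary.

**Recovering the keys.** Suppose $I_1,\dots,I_{j-1}$ are recovered by time $t_j$. For each ordinary file, list the arrived columns with label at most $j$, in order of label. Consider a column of label $j$ whose local part depends on the earlier local parts. Eliminating that part yields a vector of $U_{I_j}$. These vectors are independent and uniform, because each contains a mask that has not appeared before.

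The numbers of such vectors are independent across files, are at most $n'$, and have mean $\kappa_j$. By Hoeffding's inequality and Claim 1(a), every $I_j$ is recovered by time $t_j$, with probability $1-e^{-\Omega(m)}$. On this event the matrix has full rank.

**Recovering the ordinary files.** A column $y$ of label $j$ reveals its local part by time $\max(s_y,t_j)$. These times are independent, and their distribution function tends to $t\Pi(t)$ as the mesh shrinks. Rounding to the partition changes $\ell$ by at most the mesh divided by $1-p_*$. In the limit, the file is therefore recovered by a time distributed as $G(\theta)$, where $\theta$ is the spanning time of a local matrix.

**The expectation.** Let $m\to\infty$, then shrink the mesh, then let $\varepsilon\to0$. Choosing a code of full rank that is no worse than the mean, we get
$$\limsup_{m\to\infty}\frac{\overline T_q}m\le\frac n{1+\alpha x}\Big(\mathbb E\ell(G(\theta))+\frac\alpha k\int_0^{p_*}\ell(G(p))\,d\eta(p)\Big).\tag{7}$$
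By Appendix B, the right side is
$$n\ell(R)-\frac{(1-c_q)\beta-(1-R/2)\beta^2}{1-R}+o(1).$$
Our choice of $\beta$ makes the fraction equal to $\gamma_q(R)$. ∎

## IV. Lower Bounds

Fix any code. Let $\tau$ and $S$ denote $\tau_i$ and $S_i$ for a uniformly chosen $i$. Let $F$ be the distribution function of $\tau$, and let $f_*$ be the density of $\max_i\tau_i$. Put
$$r(t)=\mathbb E\dim V_t,\qquad \Delta(t)=KF(t)-r(t)+tr'(t).$$
An unread column arrives at rate $1/(1-t)$, so $(1-t)r'(t)=\mathbb E\#\{y:y\notin V_t\}$ and $r'\le N$. We have
$$\int_0^1\frac{r-tr'}{t^2}\,dt=r'(0)-K\le N-K,\qquad \int_0^1\frac{F}{t^2}\,dt=\mathbb E\frac1\tau-1.$$
Therefore
$$\mathbb E\frac R\tau\le1+\frac1N\int_0^1\frac{\Delta(t)}{t^2}\,dt.\tag{8}$$
We bound $\Delta$ in two ways. Lemmas 1–4 count the dependencies forced by the field. Lemma 5 compares the code with separate sampling of the files.

Fix $t\in(0,1)$. Let $d_i=\dim\big((U_i+V_t)/V_t\big)$ and $D_l=\{i:d_i\le l\}$. Thus $D_0$ is the set of recovered files. We use two random measures on pairs $(y,s)$, where $y$ is a column and $s\in[0,t]$:

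- $\mu$ counts the arrivals $(y,s_y)$ with $y\in Y_t$;
- $\sigma$ gives each column $y\notin Y_t$ the measure $ds/(1-t)$.

Both have mean total mass $Nt$. Write $V_{s^-}$ for the span of the arrivals before $s$, and define
$$\mathcal A(I)=\{(y,s):y\in U_I+V_{s^-}\},\qquad \mathcal L_l=\mathcal A(D_l)\setminus\mathcal A(D_{l-1})\quad(l\ge1).$$
Finally, put
$$\mu_l=\mathbb E\mu(\mathcal L_l),\qquad \sigma_l=\mathbb E\sigma(\mathcal L_l),\qquad w_l=\mathbb E\sigma\{(y,s)\in\mathcal L_l:y\in V_t\},$$
$$M_l=\mathbb E[\mu(\mathcal A(D_l))-\sigma(\mathcal A(D_l))],\qquad M=M_0,\qquad Q=k\,\mathbb E\sum_{i\notin D_0}q^{-d_i}.$$

**Lemma 1.** We have $tf_*(t)\le M\le mtF'(t)$ and $\Delta=M-\sum_{l\ge1}w_l$. For $l\ge1$,
$$M_l-M_{l-1}=\mu_l-\sigma_l,\qquad M_{l-1}\le\sigma_l-w_l.\tag{9}$$

*Proof.* Move the arrival time of an unread column $y$ to $s\le t$. This leaves $V_{s^-}$ unchanged. It replaces $D_l$ by a set $D_l^y$ with $D_l\subseteq D_l^y\subseteq D_{l+1}$, and $D_l^y=D_l$ if $y\in V_t$. The time $s_y$ is uniform and independent of the others, and it exceeds $t$ with probability $1-t$. Integrating over $s_y$ gives
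$$M_l=\mathbb E\,\sigma\{(y,s):(y,s)\in\mathcal A(D_l^y)\setminus\mathcal A(D_l)\}.\tag{10}$$
This proves the inequality in (9). The equality there holds by definition.

By (10), $M\le\frac t{1-t}\mathbb E\sum_{y\notin Y_t}|D_0^y\setminus D_0|=mtF'(t)$. If $V_t$ is a hyperplane and $y\notin V_t$, then every $s\le t$ counts in (10) for $l=0$. This gives $M\ge tf_*(t)$.

The arrivals outside $\mathcal A(D_0)$ are those that enlarge $U_{D_0}+V_s$. Hence
$$r-KF=\mathbb E\mu(\mathcal A(D_0)^c)=\mathbb E\sigma(\mathcal A(D_0)^c)-M.$$
Every pair with $y\notin V_t$ lies outside $\mathcal A(D_0)$, and these pairs have mean $\sigma$-mass $tr'$. The other pairs outside $\mathcal A(D_0)$ have mean mass $\sum_lw_l$. ∎

In particular $\Delta\le mtF'$. Substituting this in (8) gives
$$\mathbb E\frac R\tau\le\frac k{k-1}.\tag{11}$$
By (1) and convexity, $\overline T_q\ge h(K-m+1)$ over every field. This already removes the factor of nearly two in [1] when $k$ is large.

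For Lemmas 2–4, assume $t\le\min\{2R,(1+R_0)/2\}$. Then $t/(1-t)\le B$, where $B=(1+R_0)/(1-R_0)$. The letter $A$ denotes constants that may depend on $q$, $R_0$ and the parameters of the lemma, but not on $n,k,m,t$ or the code.

**Lemma 2.** For $0<\lambda\le1/(2B)$,
$$|\sigma_l-\mu_l|\le\lambda(\mu_l+B\sigma_l)+2m/\lambda.$$

*Proof.* Fix deterministic sets $I'\subseteq I$, and let $\mathcal L=\mathcal A(I)\setminus\mathcal A(I')$. Let $b_y(s)$ be the indicator of $(y,s)\in\mathcal L$, which depends only on arrivals before $s$. At time $u\le t$, give an unread column the factor
$$z_y(u)=1+\frac\lambda{1-u}\int_0^ub_y(s)\,ds.$$
Give an arrived column the factor $1-\lambda b_y(s_y)$.

The derivative of $z_y$ is $(z_y-1+\lambda b_y)/(1-u)$, and $z_y$ jumps to $1-\lambda b_y$ at rate $1/(1-u)$. These drifts cancel. So the product $\Lambda$ of all factors is a bounded positive martingale of mean one.

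There are $3^m$ pairs $(I',I)$. For the random pair $(D_{l-1},D_l)$, bound $\Lambda(t)$ by its sum over all pairs. Jensen's inequality gives $\mathbb E\ln\Lambda(t)\le m\ln3$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\lambda(\sigma_l-\mu_l)-\lambda^2(\mu_l+B\sigma_l)\le m\ln3.$$
The same argument applies with $-\lambda$. ∎

The field enters in the next lemma. Among the unread columns associated with files that lack $l$ dimensions, a fraction of at least about $q^{-l}$ is already useless.

**Lemma 3.** For all $l\ge1$ and $\varepsilon\in(0,1)$,
$$w_l\ge q^{-l}\sigma_l-\varepsilon(\sigma_l+\mu_l)-Am\ln k.$$

*Proof.* Choose an integer $\rho\ge l$ with $q^{-\rho}\le\varepsilon$, and put $\delta=\varepsilon/B$. Fix $s<t$ and let $t_0=t-\delta(t-s)$. Condition on the arrivals up to $t_0$. Each remaining column arrives by time $t$ independently, with probability $p=(t-t_0)/(1-t_0)$.

Fix deterministic sets $I'\subseteq I$. Let $\mathcal Q$ be the set of columns $y\notin Y_{t_0}$ with $(y,s)\in\mathcal A(I)\setminus\mathcal A(I')$. Let $V'$ be the span of $Y_t\setminus\mathcal Q$, and let $d=\dim\big((U_I+V')/V'\big)$.

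Consider the linear maps $\psi:U_I+V'\to\mathbb F_q^\rho$ that vanish on $V'$ and satisfy $\dim\psi(U_i)\le l$ for all $i\in I$. There are at most $q^{\rho lm+ld}$ of them. To specify one, choose an $l$-dimensional space containing each $\psi(U_i)$. Then choose the images of $d$ fixed unit vectors of $U_I$ that form a basis modulo $V'$.

Every column of $\mathcal Q$ lies in the domain of $\psi$. Put $b_y=q^l\mathbf 1[\psi(y)=0]$ and
$$\Lambda(I',I,\psi)=q^{-ld}\exp\Big(p\sum_{y\in\mathcal Q}(1-b_y)\Big)\prod_{y\in\mathcal Q\cap Y_t}b_y .$$
Given also the arrivals outside $\mathcal Q$, the last product has mean
$$\prod_{y\in\mathcal Q}(1-p+pb_y)\le\exp\Big(p\sum_{y\in\mathcal Q}(b_y-1)\Big).$$
So the sum of $\Lambda$ over all triples has mean at most $3^mq^{\rho lm}$.

Now take $(I',I)=(D_{l-1},D_l)$. Let $\psi$ be the restriction of a uniformly random linear map $\mathbb F_q^K\to\mathbb F_q^\rho$ that vanishes on $V_t$. This is one of the maps counted above. It has $b_y=q^l$ on $\mathcal Q\cap Y_t$, and $d\le|\mathcal Q\cap Y_t|+lm$. Thus
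$$\ln\Lambda\ge p\sum_{y\in\mathcal Q}(1-b_y)-l^2m\ln q.$$
Jensen's inequality gives $\mathbb E\sum_{y\in\mathcal Q}(1-b_y)\le Am/p$. A column outside $V_t$ is mapped to zero with probability $q^{-\rho}$, so
$$\mathbb E|\mathcal Q\cap V_t|\ge(q^{-l}-q^{-\rho})\,\mathbb E|\mathcal Q|-Am/p.$$

Let $\mathcal R_s=\{y:(y,s)\in\mathcal L_l\}$, so that $\mathcal Q=\mathcal R_s\setminus Y_{t_0}$. Almost surely, $\mathcal R_s$ is disjoint from $Y_s$ and is determined by the sets $Y_s$ and $Y_t$. Given these sets, the arrivals between $s$ and $t$ are uniform. Hence $\mathbb E|\mathcal Q\cap Y_t|=\delta\,\mathbb E|\mathcal R_s\cap Y_t|$. Also $1/p\le(1+B)(1-t)/(\delta(t-s))$. It follows that
$$\mathbb E|(\mathcal R_s\setminus Y_t)\cap V_t|\ge(q^{-l}-q^{-\rho})\,\mathbb E|\mathcal R_s\setminus Y_t|-\delta\,\mathbb E|\mathcal R_s\cap Y_t|-\frac{Am(1-t)}{t-s}.\tag{12}$$

Integrate (12) against $ds/(1-t)$ over $0\le s\le t(1-1/k)$. The left side gives at most $w_l$, and the last term gives $Am\ln k$. The omitted range contributes at most $Nt/k\le2m$ to $\sigma_l$. Finally, given $Y_t$, each of its columns not yet read at time $s$ arrives at rate $1/(t-s)$. So
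$$\mu_l=\int_0^t\frac{\mathbb E|\mathcal R_s\cap Y_t|}{t-s}\,ds,$$
and the term containing $\delta$ contributes at most $\delta B\mu_l=\varepsilon\mu_l$. ∎

**Lemma 4.** For every $0<c<c_q$,
$$\Delta\le(1-c)M+Am\ln k,\qquad Q\ge cM-Am\ln k.$$

*Proof.* Choose $L$ with $c'=\sum_{l\le L}1/(q^l-1)>c$, and let $P=\sum_{l\le L}q^{-l}\sigma_l$. Write $x\lesssim y$ if for every $\varepsilon>0$ there is an $A$ with $x\le y+\varepsilon P+Am\ln k$.

Let $l\le L$. Then $\sigma_l\le q^LP$, and Lemma 2 with $\lambda=1/(2B)$ gives $\mu_l\le3\sigma_l+8Bm$. So Lemmas 2 and 3 give $|\mu_l-\sigma_l|\lesssim0$ and $q^{-l}\sigma_l\lesssim w_l$. By (9),
$$M\lesssim M_{l-1}\le\sigma_l-w_l\lesssim(1-q^{-l})\sigma_l.$$
Dividing by $q^l-1$ and summing gives $c'M\lesssim P$. We also have $P\lesssim\sum_lw_l$.

Each arrival in $\mathcal L_l$ lowers $\dim(U_{D_l}+V_s)-\dim(U_{D_{l-1}}+V_s)$ by one. Hence $\mu_l\le k\,\mathbb E|D_l\setminus D_{l-1}|$, and $P\lesssim Q$.

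Taking $\varepsilon$ small now gives $\min(\sum_lw_l,Q)\ge cM-Am\ln k$. Lemma 1 completes the proof. ∎

For $u\in[0,1]$, let
$$\iota(u)=\varphi(\Phi^{-1}(u))=\inf_z\{\mathbb E(z+Z)_+-zu\}.$$

**Lemma 5.** Fix $H>0$. Uniformly in $q$ and in $|t/R-1|\le H/\sqrt k$,
$$\Delta+(1-o(1))Q\le m\sqrt{\frac k{1-R}}\,\big(\iota(F(t))+o(1)\big).$$

*Proof.* Let each column be a source of copies of itself, and each file a source of vectors in $U_i$. We use two kinds of file vectors. *Uniform* vectors are drawn over $\mathbb F_q$. *Generic* vectors have fresh indeterminates as coordinates, with ranks taken over the rational function field.

Let each source $e$ independently emit a Poisson number of vectors, of mean $\lambda_e$. Let $V$ be their span and $\varrho(\lambda)=\mathbb E\dim V$. For fresh outputs $v_e$ and $v'_f$, differentiation gives
$$\partial_e\varrho=\Pr[v_e\notin V],\qquad \partial_e\partial_f\varrho=-\Pr[v_e,v'_f\text{ span the same line modulo }V].\tag{13}$$
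For uniform vectors, grouping by lines writes the Hessian form as minus an expected sum of squares. Thus $\varrho$ is concave in that case, as in [12].

Fix $z$. Choose an integer $\kappa\ge1$ such that
$$u:=\frac{\kappa t}{1-t}=k+z\sqrt{k/(1-R)}+O(1).$$
Let $\xi_i$ be independent Gamma variables of shape $\kappa$ and rate one. For $s\in[0,t]$, give each column intensity $\ell(s)$ and file $i$ intensity $\xi_i(t-s)/(1-t)$. Let $g(s)$ and $\tilde g(s)$ be the expected ranks with generic and uniform file vectors. Then $g(t)=r(t)$.

*The function $g$ is concave.* A fresh generic vector can be parallel to another output modulo $V$ only if the image of its file is a line. For a line in the quotient, let $j$ be the number of columns whose image spans it. Let $\zeta$ be the sum of $\xi_i(1-s)/(1-t)$ over the files whose image is that line. By (13),
$$(1-s)^2g''(s)=\mathbb E\sum_{\text{lines}}\big[j-(j-\zeta)^2\big].$$
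Condition on all emitted vectors, with $L_i$ of them from file $i$. The variables $\xi_i(1-s)/(1-t)$ are then independent Gamma variables of shape $\kappa+L_i$ and rate one. So the mean and variance of $\zeta$ equal the same integer $b$. The summand has conditional mean $(j-b)-(j-b)^2$, which is nonpositive because $j-b$ is an integer.

*Comparison near $t$.* Put $\delta=k^{-3/5}$ and $s=(1-\delta)t$. A Poisson variable of mean $\lambda$ has atoms of size at most $\lambda^{-1/2}$, and $\mathbb E\xi_i^{-1/2}\le2\kappa^{-1/2}$. Replace generic vectors by uniform ones, one file at a time. Claim 1(b) gives
$$g(s)\le\tilde g(s)+6m/\sqrt{\delta u}.$$
For each value of $(\xi_i)$, bound $\varrho$ by its tangent plane at the point with column intensities $\ell(t)$ and file intensities zero. Since $\ell(t)-\ell(s)\ge\frac{\delta t}{1-t}(1-\delta B)$,
$$\tilde g(s)\le r-\delta tr'+\delta u\sum_i\mathbb E(1-q^{-d_i})+O(\delta^2K).$$
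The sum equals $m-mF-Q/k$.

Concavity gives $\delta g(0)\le g(s)-(1-\delta)r$. Also $g(0)=m\big(u-\mathbb E(L-k)_+\big)$, where $L$ is Poisson with random mean $\xi_1t/(1-t)$. Combining these facts,
$$\Delta+\frac ukQ\le m\,\mathbb E(L-k)_+-m(u-k)F+O(mk^{2/5}).$$
The variable $L$ has mean $u$ and variance $u/(1-t)$. It is asymptotically normal because $u,\kappa\to\infty$. So the right side is
$$m\sqrt{k/(1-R)}\,\big(\mathbb E(z+Z)_+-zF+o(1)\big).$$
By compactness, finitely many values of $z$ approximate the infimum defining $\iota$ uniformly on $[0,1]$, to any given accuracy. ∎

We now integrate these estimates. By (2), both theorems below hold trivially for a code whose average cost exceeds $N\ell(R)+2m/(1-R)$. For any other code, convexity of $\ell$ gives $\mathbb E[\tau/R]\le1+2/k$. Together with (11), this yields
$$\mathbb E\Big[\frac R\tau\Big(\frac\tau R-1\Big)^2\Big]=\mathbb E\Big[\frac\tau R+\frac R\tau-2\Big]\le\frac4k.\tag{14}$$
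Let $\mathcal W=\{t:|t/R-1|\le\omega\}$. Using $\Delta\le mtF'$ outside $\mathcal W$, we obtain from (8) and (14)
$$\mathbb E\frac R\tau\le1+\frac1N\int_{\mathcal W}\frac{\Delta(t)}{t^2}\,dt+\frac4{(k\omega)^2}.\tag{15}$$

**Theorem 4.** $\overline T_2(n,k;m)\ge h(K)+\dfrac{c_2}{1-R}-o(m)$.

*Proof.* Fix $1<c<c_2$ and take $\omega=k^{-1/3}$. On $\mathcal W$, Lemmas 1 and 4 give $\Delta\le-(c-1)tf_*+Am\ln k$. By (14) and a union bound,
$$\Pr[\max_i\tau_i\notin\mathcal W]\le\frac{8m}{k\omega^2}.$$
Hence $\frac1N\int_{\mathcal W}f_*(t)\,dt/t\ge1/K-o(1/k)$. The term $Am\ln k$ contributes $O(\omega\ln k/k)$ to (15). By (1),
$$\mathbb E\frac K{S-1}\le1-\frac{c-1}K+o(1/k).$$
Since $K/y\ge2-y/K$ for $y>0$, we get $\mathbb ES\ge K+c-o(m)$. Finally, $h(S)\ge h(K)+(S-K)/(1-R)$ by convexity. Let $c\uparrow c_2$. ∎

**Theorem 5.** Uniformly in $q\ge3$ and $m\ge1$,
$$\overline T_q(n,k;m)/m\ge n\ell(R)-\gamma_q(R)-o(1).$$

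*Proof.* First fix $q$, $c\in(0,c_q)$ and $H$, and take $\omega=H/\sqrt k$. Lemma 4, applied with a constant between $c$ and $c_q$, lets us replace $(1-o(1))Q$ by $cM$ in Lemma 5. Multiply the resulting inequality by $1-c$, and add $c$ times the first inequality of Lemma 4. The terms in $M$ cancel, so on $\mathcal W$,
$$\Delta(t)\le m\sqrt{\frac k{1-R}}\,\big((1-c)\,\iota(F(t))+o(1)\big).\tag{16}$$

Let $X$ be $\sqrt k(\tau/R-1)$ clamped to $[-H,H]$, and let $b=(\mathbb EX^2)^{1/2}$. Couple $X$ and $Z$ monotonically. Then $\iota(\Pr[X\le x])=\mathbb E[Z\,\mathbf 1(X>x)]$, whose integral over $[-H,H]$ is $\mathbb E[XZ]\le b$. By (15) and (16),
$$k\Big(\mathbb E\frac R\tau-1\Big)\le\frac{(1-c)b}{\sqrt{1-R}}+\frac4{H^2}+o(1).$$

The function $\chi(t)=\ell(t)-\ell(R)+\frac R{1-R}\big(\frac Rt-1\big)$ is convex. It satisfies $\chi(R)=\chi'(R)=0$ and $R\chi''(R)=\frac{2-R}{(1-R)^2}$. Clamping $\tau$ to $\mathcal W$ can only lower $\chi(\tau)$, so Taylor's formula gives
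$$n\mathbb E\ell(\tau)-n\ell(R)\ge\frac{(2-R)b^2}{2(1-R)^2}-\frac{(1-c)b}{(1-R)^{3/2}}-\frac4{H^2(1-R)}-o(1).$$
The quadratic in $b$ has minimum $-\frac{(1-c)^2}{2(1-R)(2-R)}$. Let $H\to\infty$ and $c\uparrow c_q$.

For uniformity in $q$, note that (16) with $c=0$ follows from Lemma 5 alone, uniformly in $q$. Since $c_q\to0$, this gives any prescribed accuracy for all but finitely many fields. ∎

## V. Comparisons and Evaluations

The bounds meet, which gives our main result.

**Theorem 6.** Fix $R_0<1$. There is a sequence $\varepsilon_k\to0$ such that, for every prime power $q$, all large $k$ and all $n\ge k/R_0$,
$$n\ell(R)-\gamma_q(R)-\varepsilon_k\le\inf_{m\ge1}\frac{\overline T_q(n,k;m)}m\le\limsup_{m\to\infty}\frac{\overline T_q(n,k;m)}m\le n\ell(R)-\gamma_q(R)+\varepsilon_k .$$

*Proof.* For $q\ge3$, combine Theorems 3 and 5. For $q=2$, combine Theorems 1 and 4 with (2). ∎

The local MDS scheme of [1], when it exists, costs $n(H_n-H_{n-k})=n\ell(R)-\frac R{2(1-R)}+o(1)$ reads per stored file. It is therefore within $\frac{1-R}{2(2-R)}+o(1)$ reads per stored file of the optimum. Table I compares the savings.

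| | $c_q$ | $R\to0$ | $R=0.5$ | $R=0.9$ |
|---|---|---|---|---|
| Optimum, $q=2$ | 1.607 | 0 | 0 | 0 |
| Optimum, $q=3$ | 0.682 | 0.025 | 0.067 | 0.459 |
| Optimum, $q=4$ | 0.421 | 0.084 | 0.223 | 1.523 |
| Optimum, $q\to\infty$ | 0 | 0.250 | 0.667 | 4.545 |
| Local MDS scheme | – | 0 | 0.500 | 4.500 |

*Table I. Limiting average saving over full retrieval, in reads per stored file.*

The same threshold in $q$ holds for the worst-case criterion of [1].

**Corollary 1.** Fix $R_0<1$. For all large $k$, all $n\ge k/R_0$ and all $q\ge3$,
$$\limsup_{m\to\infty}T_q(n,k;m,1)/m\le n\ell(R)-\delta,$$
where $\delta>0$ is an absolute constant. In contrast, $T_2(n,k;m,1)/m\ge n\ell(R)-o(1)$ for every $m$.

*Proof.* For $z<0$, the law of $z-Z$ given $Z<z$ is dominated by an exponential law of rate $|z|$. Hence $v(z)\le2\Phi(z)/z^2$. Apply Theorem 2 with $z=-3$, and note that $1-c_q\ge1-c_3>2/9$. The binary statement follows from Theorem 6. ∎

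## VI. Random Access Expectation for Multiple Files

Over $\mathbb F_2$, the lower bound for one file meets the upper bound for all files. This determines every case in between.

**Theorem 7.** Fix $R_0<1$. As $k\to\infty$, uniformly in $n\ge k/R_0$ and $1\le a\le m$,
$$T_2(n,k;m,a)=mn(H_{mn}-H_{mn-mk})+\frac{c_2}{1-R}+o(m).$$
For fixed $m$, the global scheme is thus optimal to within $o(1)$ reads, simultaneously for all $a$.

*Proof.* Apply Theorems 4 and 1 to the two ends of $\overline T_2(n,k;m)\le T_2(n,k;m,a)\le T_2(n,k;m,m)$. ∎

## VII. Conclusion and Future Work

For linear codes at rates bounded away from one, we found the best average saving available when one of many large files is requested, over every finite field. For binary codes and a fixed number of large files, Problem 2 of [1] is solved up to a vanishing additive error.

For $q\ge3$, we have not determined the exact worst-case saving. It lies between the values in Theorems 2 and 5, and the keyed scheme does not close this gap because its last keys are recovered late. We also leave open the exact savings for $q\ge3$ when $m$ is fixed or $a\ge2$. Rates tending to one, nonlinear codes and noisy reads are outside our results.

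## Appendix A: Proof of (6)

Let $\bar p=\mathbb E(\theta_0\wedge p)$ and $z_-=\mathbb E(z-Z)_+$. Summing (4) over $j<k$ and using (3),
$$(n_0+1)\bar p=\mathbb E\min(k,\mathrm{Bin}(n_0+1,p))=k-n_1p+R(1-\Phi(z))+o(1).$$
Hence $n\bar p=k-n_1(p-\bar p)-R\Phi(z)+o(1)$.

The variable $(n_0\theta_0-k)/\varsigma$ converges to $Z$, together with its second moment. Therefore
$$n_1(p-\bar p)=(1-R)z_+z_-+o(1),\qquad n\operatorname{Var}(\theta_0\wedge p)=R(1-R)v(z)+o(1).$$
From $\mathbb E(z-Z)_+^2=\Phi(z)+zz_-$ and $z_--z=z_+$ we get $z_+z_-=\Phi(z)-v(z)$. So
$$n\bar p-k=-\Phi(z)+(1-R)v(z)+o(1).$$
Since $\ell''\le(1+o(1))/(1-R)^2$ on $[0,\max(p,R)]$, Taylor's formula gives
$$n\mathbb E\ell(\theta_0\wedge p)\le n\ell(R)+\frac{n\bar p-k}{1-R}+\frac{Rv(z)}{2(1-R)}+o(1),$$
which is (6). ∎

## Appendix B: Evaluation of (7)

Call a quantity *negligible* if it is smaller than every power of $1/k$, uniformly in $n$ and $q$. Let $\tilde\theta$ be the time at which the first column of a local matrix enters the span of its other arrived columns, or $1$ if it never does. Then $\eta'(p)=n'\Pr[\tilde\theta\le p]$ for $p<1$. Put $W=n'\theta/k-1$ and $\tilde W=n'\tilde\theta/k-1$.

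Conditioning on full rank removes an event of probability at most $q^{k-n'}$. This is negligible even after multiplication by a power of $n'$, so we may compute with independent columns. Then $\theta$ is the $S^{(k)}$-th smallest of $n'$ uniform variables. Likewise, $\tilde\theta$ is the $\tilde S$-th smallest of $n'-1$, where $\tilde S$ is the number of uniform vectors needed to span one independent uniform vector. We have $\Pr[|\tilde S-k|>j]\le2q^{-j}$.

Claim 1(a) and the moments of uniform order statistics give
$$k\,\mathbb EW=c_q-R+o(1),\qquad k\,\mathbb EW^2=1-R+o(1),\qquad k\,\mathbb E\tilde W^2=1-R+o(1).$$
By Chernoff's bound, $\Pr[|W|>x/2]$ and $\Pr[|\tilde W|>x/2]$ are negligible. Since $0\le\eta(p)-(n'p-k)\le k\Pr[\theta>p]$, it follows that $n'p_*=k(1+x)$ up to a negligible error.

Write $p=k(1+u)/n'$. The range $|u|>x$ contributes negligibly to (7). For the integral, this is because $n\ell(p_*)=O(k)$. For the expectation, use also that $n\ell(\theta)$ has second moment polynomial in $k$: it is a sum of $S^{(k)}$ exponential variables with means $n/(n'-j)\le j+1$.

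For $|u|\le x$, up to a negligible error,
$$\frac{G(p)}R=\frac{(1+x)^\alpha(1+u)^\beta}{1+\alpha x}.$$
Since $kx^3\to0$, expansion gives $n[\ell(G(p))-\ell(R)]=\frac{kf(u)}{1-R}+o(1)$, where
$$f(u)=\beta u-\frac{\alpha\beta}2(x^2+u^2)+\frac{R\beta^2}{2(1-R)}u^2 .$$
The ordinary files contribute
$$k\,\mathbb Ef(W)=\beta(c_q-R)-\frac{\alpha\beta}2(kx^2+1-R)+\frac{R\beta^2}2+o(1).$$
Since $d\eta=k\Pr[\tilde W\le u]\,du$, the keys contribute
$$\alpha k\int_{-x}^xf(u)\Pr[\tilde W\le u]\,du=\frac{\alpha\beta}2(kx^2-1+R)+o(1).$$
The terms in $kx^2$ cancel, and the sum is $-(1-c_q)\beta+(1-R/2)\beta^2+o(1)$. The total weight inside the parentheses of (7) is $1+\alpha\eta(p_*)/k=1+\alpha x$, so the leading term of (7) is exactly $n\ell(R)$. Dividing the sum by $(1+\alpha x)(1-R)$ gives the stated value. ∎
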